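\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\Max}{\textup{\textsc{Max}}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}

\title{The Exact Power of Deterministic Greedy Algorithms for\\ Cardinality-Constrained Sums of Monotone Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the problem of choosing $k$ elements that maximize a sum of monotone set functions from an arbitrary family $\Gamma$. Each element supplies at most one item to each summand, and different elements may supply the same item. For every $\Gamma$ and every $k$, we determine the best approximation ratio of any deterministic greedy algorithm, formalized as an adaptive priority algorithm. This ratio equals the \emph{posterior gap} of $\Gamma$, a sequential variant of the correlation gap whose definition refers to no algorithm. It is attained by a simple greedy algorithm that replaces marginal gains by prices.

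We evaluate the posterior gap in two cases. For sums of weighted rank functions of independence systems with rank quotient at least $q$, the best ratio over all cardinalities is $\Theta(1/q^2)$, in contrast to the classical $1/q$ for a single system. For sums of interval scheduling objectives, no deterministic priority algorithm beats the trivial ratio $k$, although randomized LP rounding achieves ratio $\e$.
\end{abstract}

\section{Introduction}

This paper is about problems
\[
\max\{f(S) : S\subseteq U,\ |S|\le k\}
\]
in which the objective $f$ adds up the value of $S$ over many scenarios. A \emph{base function} is a monotone function $g\colon 2^B\to\R_{\ge0}$ on a finite set $B$ of \emph{items}. We write $B_\bot:=B\cup\{\bot\}$, where $\bot$ stands for ``no item''. For a set or sequence $x$ over $B_\bot$, we let $g(x)$ denote the value of the set of items that occur in $x$.

Fix a family $\Gamma$ of base functions. An instance of $\Max(\Gamma)$ consists of a cardinality $k$, \emph{scenarios} $j\in[N]:=\{1,\dots,N\}$, and a finite ground set $U$ with $|U|\ge k$. Scenario $j$ has a weight $\lambda_j\ge0$ and a base function $g_j\in\Gamma$ on items $B_j$. Each element $u\in U$ has a name and a \emph{profile} $(u(1),\dots,u(N))$ with $u(j)\in(B_j)_\bot$. The objective is
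\[
f(S)=\sum_{j=1}^N\lambda_j\, g_j\bigl(\{u(j):u\in S\}\bigr).
\]

A single base function on one item yields weighted maximum coverage. If $\Gamma$ consists of all monotone submodular functions, we obtain monotone submodular maximization. If $g(X)$ is the largest number of disjoint intervals in $X$, we obtain \textsc{Scenario Interval Scheduling}: we admit $k$ customers, each of whom requests at most one time interval per day, and we want to serve as many requests as possible on one machine.

Another example comes from independence systems $(B,\mathcal I)$. A \emph{basis} of $W\subseteq B$ is a maximal independent subset of $W$. The \emph{rank quotient} is the largest $q\le 1$ such that $|S|\ge q|S'|$ for any two bases $S,S'$ of the same set. For weights $w\colon B\to\R_{\ge0}$, the \emph{weighted rank function} maps $X$ to the largest weight of an independent subset of $X$. We let $\Gamma_q$ be the family of weighted rank functions of systems with rank quotient at least $q$.

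The \emph{standard greedy algorithm} adds, $k$ times, an element of largest marginal gain. Its approximation ratio, the worst-case quotient of the optimum and the value it obtains, is $\frac{\e}{\e-1}$ for submodular objectives~\cite{NWF}. It is $1/q$ for a single function in $\Gamma_q$~\cite{Jen,KH}. Building on~\cite{BDGH,DK}, Disser and Weckbecker unified such guarantees through the following notion and a weak variant of it.

\begin{defn}[\cite{DW}]
Let $\gamma\in(0,1]$ and $\alpha\ge\gamma$. A function $f$ is \emph{$\gamma$-$\alpha$-augmentable} if all sets $X,Y$ with $Y\not\subseteq X$ satisfy
\[
|Y|\cdot\max_{y\in Y}\bigl(f(X\cup\{y\})-f(X)\bigr)\ge\gamma f(X\cup Y)-\alpha f(X).
\]
\end{defn}

They bounded the ratio of the standard greedy algorithm on these functions by $\frac\alpha\gamma\cdot\frac{\e^\alpha}{\e^\alpha-1}$. Their stated goal is an exact description of the greedily approximable problems, with tight ratios, by a property of the objective that does not mention the algorithm.

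We pursue this goal for the problems $\Max(\Gamma)$ and for greedy algorithms in general. The standard algorithm is only one greedy rule among many, and it can fail where another rule succeeds (Theorem~\ref{thm:rank}). We use the formal model of greedy algorithms due to Borodin, Nielsen, and Rackoff.

\begin{defn}[\cite{BNR}]
A \emph{(deterministic, adaptive) priority algorithm} knows $k$ and the scenarios, but neither $U$ nor $|U|$. In each round, it chooses a total order on all conceivable elements. It then receives the first unprocessed element of $U$ in this order, and irrevocably accepts or rejects it. The order and the decision may depend arbitrarily on the \emph{history}, i.e., the sequence of elements received so far. At most $k$ elements may be accepted.
\end{defn}

All priority algorithms in this paper are deterministic, and their running time is unrestricted. The model contains the standard greedy algorithm, its variants for surrogate or step-dependent objectives, and algorithms that discard elements in order to learn about the input.

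\paragraph{Our results.}
We show that the power of this model is governed by one inequality. For a sequence $x$, let $x_{<t}:=(x_1,\dots,x_{t-1})$.

\begin{defn}\label{def:gap}
Two jointly distributed random sequences $X,Y\in B_\bot^k$ form a \emph{posterior pair} if
\[
\Pr[X_t=b\mid X_{<t}]=\Pr[Y_i=b\mid X_{<t}]\qquad\text{for all } t,i\in[k]\text{ and } b\in B_\bot.
\]
The \emph{posterior gap} $\tau_k(g)$ is the smallest $\rho\ge1$ such that
\[
\E\, g(Y)\le\rho\cdot\E\, g(X)
\]
holds for all posterior pairs, or $\infty$ if there is no such $\rho$. We set $\tau_k(\Gamma):=\sup_{g\in\Gamma}\tau_k(g)$.
\end{defn}

One may think of $Y$ as the items that a hidden optimum supplies to a random scenario, and of $X$ as the items that the algorithm supplies. Given the past, $X_t$ is distributed like an entry of $Y$. If $X$ is independent of $Y$, its entries are independent samples, and we obtain a version of the correlation gap~\cite{ADSY}. In general, $X_t$ may be correlated with $Y$, and then each sample changes the distribution of the next.

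The algorithmic counterpart of this notion is an augmentability condition in which prices take the place of marginal gains.

\begin{defn}\label{def:prices}
Let $\pi(b\mid h)\ge0$ be defined for all $b\in B_\bot$ and all sequences $h$ over $B_\bot$ of length less than $k$. Suppose that $\pi(b\mid h)=0$ whenever $b=\bot$ or $b$ occurs in $h$. These numbers are \emph{$\rho$-prices} for $g$ and $k$ if, for all $x,y\in B_\bot^k$,
\begin{equation}\label{eq:prices}
\sum_{t=1}^k\Bigl(\frac1k\sum_{i=1}^k\pi(y_i\mid x_{<t})-\pi(x_t\mid x_{<t})\Bigr)\ \ge\ g(y)-\rho\, g(x).
\end{equation}
\end{defn}

Given prices $\pi_j$ for each $g_j$, the \emph{priced greedy algorithm} picks elements $u_1,\dots,u_k$. In step $t$, it takes a new element $u$ of largest \emph{score}
\[
s_t(u):=\sum_{j=1}^N\lambda_j\,\pi_j\bigl(u(j)\mid u_1(j),\dots,u_{t-1}(j)\bigr).
\]
This is a priority algorithm. Our main result is that no priority algorithm is better (cf.\ Propositions~\ref{prop:alg}, \ref{prop:dual}, and~\ref{prop:lower}).

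\begin{thm}\label{thm:main}
For every family $\Gamma$ of base functions, every $k\in\N$, and every $\rho\in[1,\infty)$, the following are equivalent.
\begin{enumerate}
\item[(i)] Some deterministic priority algorithm has ratio at most $\rho$ on the instances of $\Max(\Gamma)$ with cardinality $k$.
\item[(ii)] $\tau_k(\Gamma)\le\rho$.
\item[(iii)] Every $g\in\Gamma$ has $\rho$-prices for $k$.
\end{enumerate}
In this case, the priced greedy algorithm has ratio at most $\rho$.
\end{thm}

\begin{cor}\label{cor:main}
The best ratio of a deterministic priority algorithm for $\Max(\Gamma)$ with cardinality $k$ is exactly $\tau_k(\Gamma)$. For a fixed finite family $\Gamma$ with rational values, $\tau_k(\Gamma)$ can be computed in time polynomial in $k$. If it is finite, optimal prices can be computed within the same time.
\end{cor}

Thus, $\Max(\Gamma)$ has a constant-factor priority algorithm if and only if $\sup_k\tau_k(\Gamma)<\infty$. In the worst case, nothing is gained by rejecting elements, or by using priorities that are not additive over the scenarios.

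The bound of~\cite{DW} reappears as an estimate of the posterior gap (Proposition~\ref{prop:aug}). For independence systems, passing from one function to a sum changes the answer (cf.\ Propositions~\ref{prop:rankupper}, \ref{prop:standard}, \ref{prop:ranklower}, and~\ref{prop:lp}).

\begin{thm}\label{thm:rank}
Let $q\in(0,1]$.
\begin{enumerate}
\item[(i)] We have $\tau_k(\Gamma_q)\le(1+q)/q^2$ for all $k$. Some $g\in\Gamma_q$ has $\tau_k(g)\ge1/(1600q^2)$ for all sufficiently large $k$. Hence, the best ratio of a deterministic priority algorithm for $\Max(\Gamma_q)$, over all cardinalities, is $\Theta(1/q^2)$.
\item[(ii)] If $q<1$, the standard greedy algorithm has unbounded ratio on $\Max(\Gamma_q)$.
\item[(iii)] If the base functions are given as tables, a randomized polynomial-time algorithm has ratio $O(1/q)$ in expectation.
\end{enumerate}
\end{thm}

The loss caused by being greedy can even be unbounded. This happens for interval scheduling, a textbook application of greedy algorithms (cf.\ Propositions~\ref{prop:interval} and~\ref{prop:lp}).

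\begin{thm}\label{thm:interval}
For every $k$, the best ratio of a deterministic priority algorithm for \textup{\textsc{Scenario Interval Scheduling}} with cardinality $k$ is exactly $k$. The problem has a randomized polynomial-time algorithm with ratio $\e$ in expectation.
\end{thm}

\paragraph{Related Work.}
For linear objectives, matroids characterize when the standard greedy algorithm is optimal~\cite{Edm}, and the rank quotient gives its exact ratio~\cite{Jen,KH}. For nonlinear objectives, sufficient conditions include submodularity~\cite{NWF}, a bounded submodularity ratio~\cite{DK,BBKT}, and augmentability~\cite{BDGH,DW}. Modified greedy rules include the distorted greedy algorithm of Harshaw et al.~\cite{HFWK} and the replacement greedy algorithm of Stan et al.~\cite{SZKK}. Young~\cite{You} derived greedy algorithms from randomized rounding. Theorem~\ref{thm:interval} shows that, in the priority model, such a conversion is not always possible.

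Lower bounds for priority algorithms are known for individual problems, among them scheduling~\cite{BNR}, set cover and facility location~\cite{AB}, and graph problems~\cite{DI}. We use the usual adversary of this literature, which shrinks a pool of possible elements. Borodin et al.~\cite{BBLP} note that such arguments tend to be problem-specific. They and Boyar et al.~\cite{BLP} give reduction frameworks for priority algorithms with advice. We are not aware of an earlier formula for the optimal ratio on a comparably general class of problems.

The correlation gap was introduced by Agrawal et al.~\cite{ADSY} and bounded for independence systems by Yan~\cite{Yan}. A Poisson version is the polynomial-time threshold of sublinear concave coverage problems, unless $\mathrm P=\mathrm{NP}$~\cite{BFF}. Our use of LP duality parallels the equivalence between correlation gaps and contention resolution schemes due to Chekuri et al.~\cite{CVZ}. The first sequence of a posterior pair is conditionally identically distributed in the sense of Berti et al.~\cite{BPR}.

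\section{Prices and the Posterior Gap}

This section proves the implications (ii)$\,\Leftrightarrow\,$(iii)$\,\Rightarrow\,$(i) of Theorem~\ref{thm:main}. We begin with the algorithm.

\begin{prop}\label{prop:alg}
With $\rho$-prices for all scenarios, the priced greedy algorithm has ratio at most $\rho$.
\end{prop}

\begin{proof}
Let $\{o_1,\dots,o_k\}$ be an optimum solution. Scores are non-negative, and elements that were already picked have score zero. Hence $s_t(u_t)\ge s_t(o_i)$ for all $t$ and $i$. Apply~\eqref{eq:prices} in scenario $j$ to $x_t=u_t(j)$ and $y_i=o_i(j)$. Multiplying by $\lambda_j$ and summing over $j$ gives
\[
f(\{o_1,\dots,o_k\})-\rho f(\{u_1,\dots,u_k\})\le\sum_{t=1}^k\Bigl(\frac1k\sum_{i=1}^k s_t(o_i)-s_t(u_t)\Bigr)\le0.\qedhere
\]
\end{proof}

Duality will produce pairs that satisfy Definition~\ref{def:gap} only with an inequality. The next lemma restores equality.

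\begin{lem}\label{lem:thin}
Let $Z,Y\in B_\bot^k$ be random sequences. For every $t$ and every possible value $h$ of $Z_{<t}$, suppose that all $Y_i$ have the same law $\nu_h$ given $Z_{<t}=h$, and that
\[
\nu_h(b)\le\Pr[Z_t=b\mid Z_{<t}=h]\qquad\text{for all items $b$ that do not occur in $h$.}
\]
Then there is a posterior pair $(X,Y)$ in which every item of $X$ occurs in $Z$.
\end{lem}

\begin{proof}
Let $\xi_1,\dots,\xi_k$ be independent random seeds that are also independent of $(Z,Y)$. We define $X_t$ from $h=Z_{<t}$, $Z_t$, and $\xi_t$. Let $K_h$ consist of $\bot$ and the items of $h$. If $Z_t=b\notin K_h$, we set $X_t:=b$ with probability $\nu_h(b)/\Pr[Z_t=b\mid Z_{<t}=h]$. Given $h$, the remaining cases have total probability $\nu_h(K_h)$. In these cases, we draw $X_t$ from $\nu_h$ conditioned on $K_h$.

Every item of $X$ occurs in $Z$. Given $Z_{<t}=h$ and $\xi_{<t}$, both $X_t$ and $Y_i$ have law $\nu_h$. Since $X_{<t}$ is a function of $Z_{<t}$ and $\xi_{<t}$, they also have the same law given $X_{<t}$.
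\end{proof}

\begin{prop}\label{prop:dual}
For $\rho\in[1,\infty)$, a base function $g$ has $\rho$-prices for $k$ if and only if $\tau_k(g)\le\rho$.
\end{prop}

\begin{proof}
For a posterior pair, the left-hand side of~\eqref{eq:prices} has expectation zero. So the existence of $\rho$-prices implies $\tau_k(g)\le\rho$.

For the converse, call a sequence \emph{reduced} if no item occurs in it twice. Let $h^*$ arise from $h$ by replacing every repeated occurrence of an item by $\bot$. We look for prices with $\pi(b\mid h)=\pi(b\mid h^*)$. For such prices, \eqref{eq:prices} is the same inequality for $x$ and for $x^*$. We thus have a finite linear system. It has a non-negative variable $\pi(b\mid h)$ for each reduced $h$ and each item $b$ not in $h$, and an inequality for each pair $(x,y)$ with $x$ reduced.

Suppose that the system is infeasible. By Farkas' lemma, some convex combination of its inequalities has a positive right-hand side and no positive coefficient. We read the multipliers as the law of a random pair $(Z,Y)$. Then $\E\,g(Y)>\rho\,\E\,g(Z)$. For $h$ of length $t-1$, the coefficient of $\pi(b\mid h)$ is
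\[
\frac1k\sum_{i=1}^k\Pr[Z_{<t}=h,\ Y_i=b]-\Pr[Z_{<t}=h,\ Z_t=b]\le0.
\]
After we permute the entries of $Y$ by an independent uniform permutation, Lemma~\ref{lem:thin} applies. By monotonicity, the resulting posterior pair has $\E\,g(Y)>\rho\,\E\,g(Z)\ge\rho\,\E\,g(X)$. Hence $\tau_k(g)>\rho$.
\end{proof}

The proof also yields the computational part of Corollary~\ref{cor:main}. There are at most $(k+1)^{|B|}$ reduced sequences of each length up to $k$. Since prices are non-negative, it suffices to impose~\eqref{eq:prices} for reduced $y$. For fixed $g$, minimizing $\rho\ge1$ is therefore a linear program of size polynomial in $k$.

\section{A Lower Bound for All Priority Algorithms}

We now prove the remaining implication (i)$\,\Rightarrow\,$(ii) of Theorem~\ref{thm:main}. The adversary runs an independent copy of a posterior pair in each of many scenarios, and it wants the algorithm to accept the elements described by $X$. The difficulty is that the algorithm chooses the order. To present an element, the adversary has to give up all unprocessed elements of higher priority.

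Two facts resolve this. By concentration of measure, a small initial part of any order already contains an element that agrees with the desired one in almost all scenarios. By the posterior property, this small part is unlikely to contain an element of the hidden optimum.

Let $\Omega:=B_\bot^N\times[M]$. We regard each member of $\Omega$ as an element with its own name, whose profile is its first component. Let $\dist(u,v)$ be the fraction of $j\in[N]$ with $u(j)\ne v(j)$. We need the following standard estimate.

\begin{lem}\label{lem:conc}
For every product probability measure $\nu$ on $\Omega$, every non-empty $A\subseteq\Omega$, and every $\varepsilon>0$,
\[
\nu(A)\cdot\nu(\{u:\dist(u,A)>\varepsilon\})\le\e^{-\varepsilon^2N}.
\]
\end{lem}

\begin{proof}
Each of the $N$ profile coordinates changes $\dist(\cdot,A)$ by at most $1/N$, and the last coordinate does not affect it. Let $m$ be its mean. By McDiarmid's inequality~\cite{McD}, a deviation from $m$ by at least $s$ in a given direction has probability at most $\e^{-2s^2N}$. Thus $\nu(A)\le\e^{-2m^2N}$, which settles the case $m\ge\varepsilon$. Otherwise, the product is at most $\e^{-2N(m^2+(\varepsilon-m)^2)}\le\e^{-\varepsilon^2N}$.
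\end{proof}

\begin{prop}\label{prop:lower}
Let $\tau_k(g)>\rho\ge1$. For every deterministic priority algorithm, there is an instance of $\Max(\{g\})$ with cardinality $k$ on which the optimum exceeds $\rho$ times the value of the algorithm.
\end{prop}

\begin{proof}
By rescaling, we may assume that $g(B)=1$. Choose a posterior pair $(X,Y)$ and $\varepsilon>0$ such that
\begin{equation}\label{eq:slack}
\E\,g(Y)-(k+1)\varepsilon>\rho\bigl(\E\,g(X)+(k+1)\varepsilon\bigr).
\end{equation}
Set $\eta:=1/(6k^2)$ and $M:=6k^3$. We use $N$ scenarios with base function $g$ and weight $1/N$, where $N$ is sufficiently large. This defines $f$ on all subsets of $\Omega$. If $|S|\le k$ and every element of $S$ is within distance $\varepsilon$ of $S'$, then
\begin{equation}\label{eq:lip}
f(S)\le f(S')+k\varepsilon.
\end{equation}
Indeed, in all but a $k\varepsilon$ fraction of the scenarios, $S'$ supplies every item that $S$ supplies.

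Take $N$ independent copies of $(X,Y)$, one per scenario. Together with independent uniform indices from $[M]$, they define random elements $\bx_1,\dots,\bx_k,\by_1,\dots,\by_k\in\Omega$. Let $\nu_t$ be the law of $\bx_t$ given $\bx_{<t}$. This is a product measure in which every element has mass at most $1/M\le\eta$. By Definition~\ref{def:gap}, it is also the law of each $\by_i$ given $\bx_{<t}$.

\emph{The simulation.} We maintain a history $H$ of the algorithm and a set $D\subseteq\Omega$ of used elements. Both are initially empty, and $D$ only grows. Phase $t=1,\dots,k$ starts with $A_t=R_t=\emptyset$ and has two parts.
\begin{enumerate}
\item While $\nu_t(A_t)<\eta$, $\nu_t(R_t)<\eta$, and $D\ne\Omega$, repeat the following. Let $u$ be the first element of $\Omega\setminus D$ in the order that the algorithm chooses after $H$, and add $u$ to $D$.
\begin{itemize}
\item If the algorithm would reject $u$, add $u$ to $R_t$ and append $u$ to $H$.
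\item If it would accept $u$, add $u$ to $A_t$, store $H_u:=H$, and leave $H$ unchanged.
\end{itemize}
\item If $\nu_t(A_t)\ge\eta$, let $u_t$ be an element of $A_t$ closest to $\bx_t$, with ties broken in a fixed way. Replace $H$ by $H_{u_t}$ followed by $u_t$. Otherwise, stop the simulation.
\end{enumerate}
We set $A_t=R_t=\emptyset$ for phases that are not reached. Note that $A_t$ and $R_t$ are determined by $\bx_{<t}$, and that $\nu_t(A_t\cup R_t)\le2\eta+1/M\le3\eta$.

\emph{A good outcome.} Consider the following events.
\begin{enumerate}
\item[(a)] No $\by_i$ lies in the final set $D$.
\item[(b)] Whenever $\nu_t(A_t)\ge\eta$, we have $\dist(\bx_t,A_t)\le\varepsilon$. Whenever $\nu_t(R_t)\ge\eta$, we have $\dist(\by_i,R_t)\le\varepsilon$ for all $i$.
\item[(c)] $f(\{\bx_1,\dots,\bx_k\})\le\E\,g(X)+\varepsilon$ and $f(\{\by_1,\dots,\by_k\})\ge\E\,g(Y)-\varepsilon$.
\end{enumerate}
Conditioning on $\bx_{<t}$ gives $\Pr[\by_i\in A_t\cup R_t]=\E\,\nu_t(A_t\cup R_t)\le3\eta$. So (a) fails with probability at most $3k^2\eta=1/2$. By the same conditioning and Lemma~\ref{lem:conc}, (b) fails with probability at most $(k+k^2)\e^{-\varepsilon^2N}/\eta$. The two values in (c) are averages of $N$ independent copies of $g(X)$ and $g(Y)$, so (c) fails with probability at most $2\e^{-2\varepsilon^2N}$. For large $N$, some outcome satisfies (a), (b), and (c). We fix it.

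\emph{The instance.} Let $H$ be the final history. By (a), we have $D\ne\Omega$, which leaves two cases.
\begin{enumerate}
\item[(I)] All $k$ phases end with an acceptance. Then $U$ consists of the elements of $H$ and $\by_1,\dots,\by_k$.
\item[(II)] The simulation stops in a phase $t$ with $\nu_t(R_t)\ge\eta$. Then $U$ consists of the elements of $H$. It contains $R_t$, and $|R_t|\ge\eta M=k$.
\end{enumerate}

We claim that the run of the algorithm on $U$ begins with $H$. Let $v$ be an element of $H$, and consider the moment at which $v$ entered $D$. The history at that moment was the part of $H$ preceding $v$, and $v$ was the first unused element in the corresponding order. All later elements of $H$ were still unused, and by (a) so were all $\by_i$. Hence $v$ is the first unprocessed element of $U$ in this order. The claim follows by induction along $H$.

In case (I), the algorithm accepts $u_1,\dots,u_k$ and cannot accept more. In case (II), it accepts $u_1,\dots,u_{t-1}$ and rejects the rest of $U$. In both cases, (b), (c), and~\eqref{eq:lip} bound its value by $\E\,g(X)+(k+1)\varepsilon$. On the other hand, in both cases $U$ contains an element within distance $\varepsilon$ of each $\by_i$. By (c) and~\eqref{eq:lip}, the optimum is at least $\E\,g(Y)-(k+1)\varepsilon$. Now~\eqref{eq:slack} completes the proof.
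\end{proof}

This proves Theorem~\ref{thm:main} and Corollary~\ref{cor:main}.

\section{Augmentability and Independence Systems}

By Theorem~\ref{thm:main}, an upper bound needs only an inequality for each base function, and a lower bound needs only a posterior pair. We start with upper bounds. The first one follows the recurrence used in~\cite{DW}.

\begin{prop}\label{prop:aug}
If every objective of $\Max(\Gamma)$ is $\gamma$-$\alpha$-augmentable, then $\tau_k(\Gamma)\le\frac\alpha\gamma\cdot\frac{\e^\alpha}{\e^\alpha-1}$ for all $k$.
\end{prop}

\begin{proof}
Let $g\in\Gamma$ and $S,T\subseteq B$. The average of $g$ over all permutations of $T\setminus S$ is an objective of $\Max(\Gamma)$. It agrees with $g$ on $S$ and on $S\cup T$, and all items of $T\setminus S$ have the same marginal gain at $S$. Its augmentability for the sets $S$ and $T\setminus S$ gives
\begin{equation}\label{eq:sum}
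\sum_{b\in T}\bigl(g(S\cup\{b\})-g(S)\bigr)\ge\gamma g(S\cup T)-\alpha g(S).
\end{equation}
For $T\subseteq S$, this holds because $\alpha\ge\gamma$.

For a posterior pair, let $v_t:=\E\,g(X_1,\dots,X_t)$. By Definition~\ref{def:gap}, \eqref{eq:sum}, and monotonicity,
\[
v_t-v_{t-1}=\frac1k\sum_{i=1}^k\E\bigl[g(X_{<t},Y_i)-g(X_{<t})\bigr]\ge\frac{\gamma\,\E\,g(Y)-\alpha v_{t-1}}k.
\]
So the non-increasing sequence $\Delta_t:=\frac\gamma\alpha\E\,g(Y)-v_t$ satisfies $\Delta_t\le(1-\alpha/k)\Delta_{t-1}$. If $\Delta_k>0$, then all $\Delta_t$ are positive and $\Delta_k\le\e^{-\alpha}\Delta_0$. In any case, $v_k\ge\frac\gamma\alpha(1-\e^{-\alpha})\E\,g(Y)$.
\end{proof}

\begin{rem}
Inequality~\eqref{eq:sum} passes from base functions to objectives, so requiring it for all $g\in\Gamma$ is equivalent to the hypothesis of Proposition~\ref{prop:aug}. Augmentability of the base functions alone does not imply this hypothesis. For example, the function that equals $|X|$ if $b\in X$, and zero otherwise, is $1$-$1$-augmentable. Its sum over all $b$ is $|X|^2$, which is not $\gamma$-$\alpha$-augmentable on large ground sets~\cite{DW}.
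\end{rem}

For independence systems, we give explicit prices. They can be evaluated in polynomial time with an independence oracle.

\begin{prop}\label{prop:rankupper}
For all $q\in(0,1]$ and $k\in\N$, we have $\tau_k(\Gamma_q)\le(1+q)/q^2$.
\end{prop}

\begin{proof}
Say that an item $b$ \emph{extends} a set $I$ if $b\notin I$ and $I\cup\{b\}$ is independent. For $\theta>0$ and a sequence $h$, build a set $I^\theta(h)$ by starting from $\emptyset$, scanning $h$, and adding every item of weight at least $\theta$ that extends the current set. Let $\pi(b\mid h)$ be the Lebesgue measure of
\[
\{\theta\in(0,w(b)] : b\text{ extends }I^\theta(h)\},
\]
and let $\pi(\bot\mid h):=0$. The price of $b$ does not increase as $h$ grows, and it is zero once $b$ has occurred. For $x,y\in B_\bot^k$, we have
\[
P:=\sum_{t=1}^k\pi(x_t\mid x_{<t})=\int_0^\infty|I^\theta(x)|\,d\theta.
\]

Let $J$ be an independent set of items of $y$ with weight $g(y)$. Let $J^\theta$ consist of the items of $J$ that do not extend $I^\theta(x)$. Then $I^\theta(x)$ is a basis of $I^\theta(x)\cup J^\theta$, so $|J^\theta|\le|I^\theta(x)|/q$. Integrating over $\theta$ yields, for every $t$,
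\[
\sum_{i=1}^k\pi(y_i\mid x_{<t})\ge\sum_{b\in J}\pi(b\mid x)\ge g(y)-P/q.
\]
The left-hand side of~\eqref{eq:prices} is therefore at least $g(y)-(1+1/q)P$.

Finally, as in~\cite{Jen,KH}, build an independent set $G$ by scanning the items of $x$ in order of decreasing weight. Its items of weight at least $\theta$ form a basis of the items of $x$ of weight at least $\theta$, so there are at least $q|I^\theta(x)|$ of them. Hence $P\le w(G)/q\le g(x)/q$, and~\eqref{eq:prices} holds with $\rho=(1+1/q)/q$.
\end{proof}

Marginal gains cannot take the place of these prices. To see this, we sum copies of an independence system adapted from~\cite{DW}.

\begin{prop}\label{prop:standard}
For $q\in(0,1)$, the standard greedy algorithm has unbounded ratio on $\Max(\Gamma_q)$.
\end{prop}

\begin{proof}
Let $A$ and $A'$ be disjoint sets of $n$ items each, and let $m:=\lceil qn\rceil$. A set is independent if it lies in $A$, lies in $A'$, or has size at most $m$. The rank quotient is at least $m/n\ge q$. Items of $A$ have weight $1$, and items of $A'$ have weight $\omega:=n-m+1$. Then $g(A\cup\{b\})=n=g(A)$ for all $b\in A'$.

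Take $N>\omega$ scenarios of weight $1$, and let $k:=Nn$. For each $a\in A$, one element supplies $a$ to all scenarios. For each $b\in A'$ and each scenario, one element supplies $b$ to this scenario only. We add $k$ dummy elements with an arbitrarily small additive value, using one further scenario with a free matroid.

The standard greedy algorithm first takes the elements for $A$, each with gain $N$, and then takes only dummy elements. Its value is arbitrarily close to $Nn$, while the optimum is at least $Nn\omega$. Since $q<1$, we have $\omega\to\infty$ as $n\to\infty$.
\end{proof}

\subsection{A Critical Pair}

Both of our lower bounds come from a posterior pair on binary strings in which $X$ is a chain in the prefix order, while $Y$ is an antichain. Nested intervals are a familiar obstruction in online interval scheduling (see, e.g., \cite{LT}). Here, each string of the chain must in addition be distributed like the longer strings that come later. This is possible because a uniformly random length from a huge range hardly changes its distribution under a small shift.

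\begin{lem}\label{lem:chain}
Let $L\ge0$ and $r\ge1$ be integers, and let $\delta>0$. There are a finite set $T$ of non-empty binary strings, random strings $Z_1,\dots,Z_L\in T$, and a probability distribution $\nu$ on $T$ determined by them, such that the following hold.
\begin{enumerate}
\item[(i)] $\Pr[Z_t=s\mid Z_{<t}]=\E[\nu(s)\mid Z_{<t}]$ for all $t\in[L]$ and $s\in T$.
\item[(ii)] With probability at least $1-\delta$, each $Z_t$ with $t<L$ is a proper prefix of $Z_{t+1}$, and $\nu$ is uniform on $2^r$ strings of equal length.
\end{enumerate}
\end{lem}

\begin{proof}
We use induction on $L$ and maintain that, for all binary strings $s$, the value $\E\,\nu(s)$ depends only on the length $|s|$. For $L=0$, let $\nu$ be uniform on the strings of length $r$.

For $L\ge1$, take $(Z',\nu')$ for the parameters $L-1$, $r$, and $\delta/2$. Let $m$ bound the lengths of its strings, and write $\E\,\nu'(s)=a_{|s|}2^{-|s|}$. Here $\sum_i a_i=1$, and $a_i=0$ for $i\notin[m]$. Choose an integer $K>\max\{m,2m/\delta\}$. Let $\mu(s):=2^{-|s|}/K$ for $1\le|s|\le K$, and draw $Z_1$ from $\mu$.

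If $|Z_1|\le K-m$, we obtain $Z_2,\dots,Z_L$ and $\nu$ from an independent copy of $(Z',\nu')$ by putting $Z_1$ in front of every string. The contribution of this case to $\E\,\nu(s)$ is
\[
\sigma(s)=\frac{2^{-|s|}}K\sum_{i=1}^{K-m}a_{|s|-i}.
\]
It vanishes for $|s|>K$, is at most $\mu(s)$, and has total mass $1-m/K$.

The other case has probability $m/K$. There we set $\nu:=\frac Km(\mu-\sigma)$ and draw $Z_2,\dots,Z_L$ independently from $\nu$.

Altogether $\E\,\nu=\mu$, which gives the invariant and (i) for $t=1$. For $t\ge2$, property (i) holds by induction in the first case and by construction in the second. Property (ii) fails with probability at most $m/K+\delta/2\le\delta$.
\end{proof}

\begin{prop}\label{prop:interval}
The family $\Gamma$ of base functions of \textup{\textsc{Scenario Interval Scheduling}} has $\tau_k(\Gamma)=k$ for all $k$.
\end{prop}

\begin{proof}
Every $g\in\Gamma$ is subadditive. Thus, every posterior pair satisfies
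\[
\E\,g(Y)\le\sum_{i=1}^k\E\,g(Y_i)=k\,\E\,g(X_1)\le k\,\E\,g(X).
\]

For the lower bound, identify a string $s$ with the dyadic interval $[0.s,\ 0.s+2^{-|s|})$. Apply Lemma~\ref{lem:chain} with $L=k$. Set $X:=Z$ and, given $Z$, draw $Y_1,\dots,Y_k$ independently from $\nu$. By (i), this is a posterior pair. In the event of (ii), the intervals of $X$ are nested, and the intervals of $Y$ are disjoint unless two of them coincide. Hence $\E\,g(X)\le1+k\delta$ and $\E\,g(Y)\ge k(1-\delta-k^22^{-r})$. Let $\delta\to0$ and $r\to\infty$.
\end{proof}

In a system of rank quotient $q$, the proof of Proposition~\ref{prop:rankupper} loses a factor of order $1/q$ within each weight class, and another one when it combines the classes. We now show that a quadratic loss is unavoidable.

Fix an integer $p\ge1$. Let $\ell:=p^2$, let $n_i:=(6\ell)^i$ for $i\in[\ell]$, and let $n:=\sum_i n_i$. We will use that
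\begin{equation}\label{eq:growth}
3\sum_{j<i}n_j\le\frac{n_i}\ell\qquad\text{and}\qquad\sum_{i=1}^\ell\frac1{n_i}\le\frac1{5\ell}.
\end{equation}
Apply Lemma~\ref{lem:chain} with $L=6\ell n$, $\delta=1/(6\ell)$, and $2^r\ge3n^2$. The items are the pairs $(s,i)\in T\times[\ell]$. Such an item has \emph{level} $i$ and weight $1/n_i$. For a set $S$ of items, $S_i$ denotes its part of level $i$. A set is independent if it can be partitioned into sets $A$, $R$, and $C$ with the following properties.
\begin{itemize}
\item For all $i$, $|A_i|\le n_i$, and no string of $A_i$ is a prefix of another string of $A_i$.
\item For all $i$, $|R_i|\le n_i/p^2$.
\item For all $i$, $|C_i|\le n_i/p$. For $i<j$, no string of $C_j$ is a prefix of, or equal to, a string of $C_i$.
\end{itemize}
These conditions are preserved under taking subsets, and an independent set has at most $3n_i$ items of level $i$.

\begin{lem}\label{lem:quot}
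This independence system has rank quotient at least $1/(5p)$.
\end{lem}

\begin{proof}
Let $S$ and $S'$ be bases of $W$. We may assume that $S\ne W$. Let $i$ be the largest level with $W_i\not\subseteq S$. Choose a partition $A,R,C$ of $S$ in which $|R|$ is as large as possible. No item of $W_i\setminus S$ can be added to $R$, so $|S|\ge|R_i|=n_i/p^2$. By~\eqref{eq:growth}, $S'$ has at most $|S|$ items of level below $i$. Its items of level above $i$ lie in $S$. Therefore
\[
|S'|\le2|S|+|S'_i\setminus S|,
\]
and it suffices to show that $|S'_i\setminus S|\le3p|S|$. If $|S|\ge n_i/p$, this follows from $|S'_i|\le3n_i$.

Suppose that $|S|<n_i/p$. Then $C_j=\emptyset$ for all $j>i$, since otherwise the choice of $R$ would give $|R_j|=n_j/p^2>n_i$. Moreover, $|C_i|<n_i/p$. Yet no item $(s,i)\in W\setminus S$ can be added to $C$. So the string $s$ of each such item is a prefix of, or equal to, a string of $C$. Prefixes of the same string are comparable, so at most $|C|$ of these strings are pairwise incomparable. Counting the three parts of $S'$ separately, we get
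\[
|S'_i\setminus S|\le|C|+\frac{n_i}{p^2}+\frac{n_i}p\le(2+p)|S|\le3p|S|.\qedhere
\]
\end{proof}

\begin{prop}\label{prop:ranklower}
The weighted rank function $g$ of this system has $\tau_k(g)\ge p^2/16$ for all $k\ge n$.
\end{prop}

\begin{proof}
Extend $Z_1,\dots,Z_L$ to an infinite sequence by conditionally independent draws from $\nu$. Property (i) of Lemma~\ref{lem:chain} then holds for all $t$.

To define $Y$, draw $n_i$ further strings from $\nu$ for each $i\in[\ell]$, and give them level $i$. Add $k-n$ copies of $\bot$, and permute the entries uniformly at random. To define $X$, label each position $t\in[k]$ independently of everything else. The label is $i$ with probability $n_i/k$, and $\bot$ with the remaining probability. Positions with label $\bot$ get the entry $\bot$. The $m$-th of the other positions gets the entry $(Z_m,i)$, where $i$ is its label.

If $X_{<t}$ has $m-1$ entries other than $\bot$, then $X_t$ and each entry of $Y$ equal $(s,i)$ with conditional probability $\frac{n_i}k\E[\nu(s)\mid Z_{<m}]$. So $(X,Y)$ is a posterior pair.

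With probability at least $1-\delta-n^22^{-r}\ge1/2$, the strings of $Y$ are distinct and have equal length. Then the items of $Y$ can serve as the set $A$, and their weight is $\ell$. Hence $\E\,g(Y)\ge\ell/2$.

It remains to show that $\E\,g(X)\le8$. Call an outcome \emph{good} if the event in (ii) occurs and at most $L$ labels differ from $\bot$. By Markov's inequality, the other outcomes have probability at most $\delta+n/L=1/(3\ell)$. As $g\le3\ell$, they contribute at most $1$ to $\E\,g(X)$.

Split $[k]$ into $\ell$ consecutive blocks of length at most $2k/\ell$. Let $V_{i\beta}$ be the number of labels $i$ in block $\beta$, divided by $n_i$. It has mean at most $2/\ell$ and variance at most $2/(\ell n_i)$. By~\eqref{eq:growth},
\[
Q:=\sum_{i,\beta}(V_{i\beta}-\E V_{i\beta})^2\qquad\text{satisfies}\qquad\E\,Q\le\frac2{5\ell}.
\]

Consider a good outcome and an independent set $A\cup R\cup C$ of items of $X$. The strings of $X$ form a chain, so $|A_i|\le1$ for all $i$, and $w(A)\le1$. Also $w(R)\le\ell/p^2=1$. Earlier strings of $X$ are prefixes of later ones, so the levels of the items of $C$ are non-decreasing along $X$. Thus $C$ meets at most $2\ell$ pairs $(i,\beta)$ of a level and a block. By the Cauchy--Schwarz inequality,
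\[
w(C)\le2\ell\cdot\frac2\ell+\sqrt{2\ell Q}.
\]
Since $\E\sqrt{2\ell Q}\le\sqrt{4/5}$, the good outcomes contribute at most $7$ to $\E\,g(X)$.
\end{proof}

For $q\le1/5$, we take $p:=\lfloor1/(5q)\rfloor\ge1/(10q)$. Then $g\in\Gamma_q$ by Lemma~\ref{lem:quot}, and $\tau_k(g)\ge1/(1600q^2)$. For $q>1/5$, this bound is trivial. This completes the proof of parts (i) and (ii) of Theorem~\ref{thm:rank}.

\subsection{Separating Greedy Algorithms from LP Rounding}

The remaining parts of Theorems~\ref{thm:rank} and~\ref{thm:interval} follow from standard rounding arguments. We use a result of Yan~\cite[Lemma~4.5]{Yan}. Let $g\in\Gamma_q$, let $J$ be any random set of items, and let $J'$ contain each item $b$ independently with probability $\Pr[b\in J]$. Then
\begin{equation}\label{eq:yan}
\E\,g(J)\le(\lceil1/q\rceil+1)\,\E\,g(J').
\end{equation}

\begin{prop}\label{prop:lp}
There are randomized polynomial-time algorithms with the following ratios in expectation:
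\begin{enumerate}
\item[(i)] $\e$ for \textup{\textsc{Scenario Interval Scheduling}};
\item[(ii)] $\frac{2\e}{\e-1}(\lceil1/q\rceil+1)$ for $\Max(\Gamma_q)$ with base functions given as tables.
\end{enumerate}
\end{prop}

\begin{proof}
Both algorithms solve a linear relaxation with variables $x\in[0,1]^U$, where $\sum_u x_u=k$. They return the elements obtained in $k$ independent draws from the distribution $x/k$.

(i) We add a variable $z_{ju}\in[0,x_u]$ whenever $u(j)\ne\bot$. For every left endpoint $a$ in scenario $j$, we require $\sum_{u:\,a\in u(j)}z_{ju}\le1$, where intervals are closed on the left. We maximize $\sum_{j,u}\lambda_jz_{ju}$.

Fix a scenario $j$, and mark each draw of an element $u$ independently with probability $z_{ju}/x_u$. Keep a marked draw if the interval of no other marked draw contains its left endpoint. The kept intervals are disjoint. A single draw is marked and contains a given left endpoint with probability at most $1/k$. So the expected number of kept draws is at least $(1-1/k)^{k-1}\sum_uz_{ju}\ge\frac1\e\sum_uz_{ju}$.

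(ii) For each scenario $j$, we add variables that describe the law of a random set $J_j\subseteq B_j$. We require $m_{jb}:=\Pr[b\in J_j]\le\sum_{u:\,u(j)=b}x_u$ and maximize $\Lambda:=\sum_j\lambda_j\E\,g_j(J_j)$.

Suppose first that the number $K$ of draws is Poisson distributed with mean $k$. Then the items $b$ of scenario $j$ appear independently, with probabilities at least $1-\e^{-m_{jb}}\ge(1-1/\e)m_{jb}$. Apply~\eqref{eq:yan} to the set that equals $J_j$ with probability $1-1/\e$ and is empty otherwise. By monotonicity, the $K$ draws have expected value at least $(1-1/\e)\Lambda/(\lceil1/q\rceil+1)$.

These draws are covered by $\lceil K/k\rceil$ groups of $k$ independent draws, and the groups are independent of $K$. Since $f$ is subadditive and $\E\lceil K/k\rceil\le2$, a single group has at least half of this expected value.
\end{proof}

\section{Outlook}

For the problems $\Max(\Gamma)$, the posterior gap decides whether a deterministic greedy algorithm can achieve a constant ratio, and it gives the best ratio exactly. The lower bound uses that a base function may appear in many scenarios. It therefore says nothing about classes that are not closed under sums. For instance, the standard greedy algorithm is optimal for the single objective $|X|^2$, as observed in~\cite{DW}, and such cases need a different explanation.

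Our adversary simulates the algorithm, and so it relies on determinism. We do not know whether randomized priority algorithms, or algorithms that may discard accepted elements, achieve a constant ratio for \textsc{Scenario Interval Scheduling}. It is also open to find the analogue of Theorem~\ref{thm:main} under a matroid constraint.

Finally, Theorem~\ref{thm:main} turns the search for the best greedy algorithm into a question about random sequences. A natural next case is the posterior gap of weighted $\alpha$-dimensional matching.

\end{document}
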